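# Multiple-Predecessor CACC Without the Predecessors' Spacings or Headways: The Exact Headway Limit for Linear Laws and the Cost of Approaching It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative adaptive cruise control (CACC) when each vehicle selects its time headway from an interval $[h,\bar h]$ and does not disclose it. The vehicles have third-order dynamics with actuation delay $D$, and hear $m\ge2$ predecessors with communication delay $\theta$, where $0<\theta\le D$. We consider linear time-invariant laws that depend on the vehicle's own headway, but not on other headways or, past the first $m$ followers, on its index. For such laws the customary sum-of-norms criterion forces $h\ge\theta$ for every $m$. We instead require a bound on amplification that is uniform in the platoon length and in the choice of headways. For known vehicle models, laws meeting this requirement exist if and only if $h>\theta/m$. Our design uses no spacing other than the vehicle's own, and its leader-to-follower gain can be made arbitrarily close to one. A Bode-type integral inequality gives the cost of nondisclosure. For fixed $m,\theta,\bar h$, the least gain from the leader's acceleration to the spacing errors is of exact order $1/(h-\theta/m)$, whereas it stays bounded when headways are shared. The design also extends to uncertain vehicles that have a string stable predecessor-following loop.

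## I. Introduction

### A. Motivation

The multiple-predecessor-following (MPF) topology is used to shorten time headways. Samii, Angelopoulos, and Bekiaris-Liberis [14] combine it with predictor feedback to handle long actuation delays. Their controller needs the spacings and desired headways of the vehicles ahead, because the correct distance to a remote predecessor depends on the headways of all vehicles in between.

A desired headway, however, is an internal setting chosen by a driver or a manufacturer. We ask whether this information can be removed from the design, and what removing it must cost.

### B. Literature on Look-Ahead CACC Designs

The headway bounds for MPF platoons in [1], [4], [5], [7], [8] concern laws that use distances to several predecessors and the corresponding desired distances. Their analysis rests on bounds for the norms of the individual links.

Other designs use only the ego vehicle's spacing. These include the connected cruise controller of Ge and Orosz [6] and the numerically synthesized two-vehicle look-ahead law of Ploeg et al. [11]. Peters, Middleton, and Mason [10] use the leader's speed through a dynamic weight that vanishes at zero frequency, an idea we borrow.

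Closest in purpose is Rödönyi [12], who adapts a leader-and-predecessor-following law to unknown spacing policies by means of a virtual predecessor. String stability over all orderings of vehicles is studied in [13], and integral constraints for platoons appear in [9], [15]. To our knowledge, none of these works determines the least headway, or the tracking cost, of MPF with undisclosed headways.

### C. Contributions

We first show that, without the predecessors' headways, the criterion of [14] permits no headway below $\theta$. We then construct laws that are string stable, in the uniform sense, at every headway above $\theta/m$, provided all vehicles use the design. The value $\theta/m$ is the elementary limit set by the speed of information along the platoon. The key is a family of weights, built from the Fejér kernel, that moves from the first predecessor to the $m$-th as frequency increases while keeping the coupling passive.

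We next prove an integral inequality for the propagation modes of any string stable linear law in the class. It implies that the spacing-error gain diverges at least like $1/(h-\theta/m)$. Our design attains this order. The lower bounds assume $\theta\le D$, while the construction does not.

### D. Organization

Section II gives the model and the design. Section III states the results, and Section IV works out an example. Section V concludes. The proofs are in Appendices A and B.

## II. CACC for Heterogeneous Platoons With Undisclosed Headways

### A. Vehicle Model, Available Measurements, and Nominal Control Design

*a) Vehicle dynamics:* As in [14], vehicle $i$ has position $x_i$ and spacing $s_i$, and

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i(t)=-a_i(t)+u_i(t-D).\tag{1}$$

The leader has index $0$ and dynamics of the same type. Capital letters denote Laplace transforms of deviations from steady motion. Vehicle $i$ selects $h_i\in[h,\bar h]$, where $0<h<\bar h$. Its spacing error is $e_i=s_i-h_iv_i$. *Regulation* means that, when the leader's speed is eventually constant, all speeds converge to it and all $e_i$ converge to zero.

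*b) Available measurements and admissible laws:* Vehicle $i$ measures $s_i,v_i,a_i,v_{i-1}$ on board. It receives the speeds, accelerations, and commands of $m\ge2$ predecessors with known delay $\theta>0$. Our lower bounds also allow it to receive $s_{i-1},\dots,s_{i-m+1}$.

A linear time-invariant law gives a closed loop

$$X_i=\sum_{n=1}^mG_{i,n}(s)X_{i-n}.\tag{2}$$

The speeds satisfy the same relation. A received command affects the ego vehicle's motion at least $\theta$ after it affects the sender's, and a measured state does so after at least $D$. Accordingly, for $\theta\le D$, we call a law *admissible* if each $e^{s\theta}G_{i,n}(s)$ is real on the real axis and is analytic and bounded in some half-plane $\operatorname{Re}s>-\alpha$, $\alpha>0$.

A *blind family* is a choice of admissible laws such that:

- $G_{i,n}(s)=G_n(s;h_i)$ for $i>m$;
- regulation holds for every sequence of headways in $[h,\bar h]$.

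The first $m$ followers may use any admissible laws that do not depend on the vehicles behind them. Dependence on the lags is also allowed, since the lower bounds use only platoons with equal lags.

Substituting a steady motion in (2) shows that regulation requires $\sum_nG_n(0)=1$ and

$$\sum_n\big[G_n'(0)+(h_i+\dots+h_{i-n+1})G_n(0)\big]=0.$$

Varying $h_{i-k}$ gives $\sum_{n>k}G_n(0)=0$ for $1\le k<m$. Every blind family therefore satisfies

$$G_1(0)=1,\qquad G_n(0)=0\ \ (n\ge2),\qquad \sum_nG_n'(0)=-h_i.\tag{3}$$

*c) Nominal tracking loop:* Each vehicle will follow a virtual predecessor at position $x_i^*$, using the virtual spacing $\xi_i=x_i^*-x_i$ and the virtual speed and acceleration. We assume that this loop is exponentially stable, regulates $\xi_i$ to $H_0v_i$, and gives $X_i=T_iX_i^*$, where

$$\|T_i\|_\infty\le1,\qquad |T_i(j\omega)-1+j\omega H_0|\le L\omega^2.\tag{4}$$

The constants $H_0\ge0$ and $L$ are common to all vehicles. The functions $T_i$ may be different and unknown. For the known model (1), we obtain $T_i=1$ and $H_0=0$ below.

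### B. Predictor-Feedback CACC Design

Put $H=H_0+\theta$, and suppose that $\delta=h-H/m>0$. The design has three corner frequencies $\beta,\varepsilon,\mu>0$. Let

$$\phi=\frac{s}{s+\varepsilon},\qquad \psi=1-\phi,\qquad c_k=\Big(1-\frac km\Big)\phi^k\quad(0\le k\le m).$$

Set $b_k=c_k-c_{k+1}$ for $k<m$, and $b_m=0$. The weights are $W_n=b_{n-1}-b_n$. Explicitly, $b_0=\frac1m+(1-\frac1m)\psi$ and

$$W_n=\phi^{n-1}\psi\Big[\Big(1-\frac nm\Big)\psi+\frac{1+\phi}m\Big]\quad(n<m),\qquad W_m=\frac{\phi^{m-1}}m.\tag{5}$$

With $\Lambda(s)=1-(1-e^{-s\theta})^3$, define

$$P_n=\Lambda e^{-sn\theta/m}\Big[1+\Big(1-\frac nm\Big)\frac{H_0s}{1+H_0s}\Big]\quad(n<m),\qquad P_m=e^{-s\theta},$$

$$Z_i=Z+(h_i-h)\frac{\mu s}{s+\mu},\qquad Z=\delta\frac{\beta s}{s+\beta}.$$

The virtual predecessor is

$$X_i^*=\sum_{n=1}^mF_{i,n}X_{i-n},\qquad F_{i,n}=\frac{W_nP_n}{b_0+Z_i}.\tag{6}$$

The leader replaces any missing predecessor, so $X_l=X_0$ for $l<0$.

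The denominator in (6) is rational, with real part at least $1/m$ in the closed right half-plane. Hence the filters are stable. Each contains the factor $e^{-s\theta}$, so it can act on received data. Since $F_{i,1}(0)=1$ and $F_{i,n}(0)=0$ for $n\ge2$, the virtual spacing is

$$\Xi_i=S_i+\frac{F_{i,1}-1}{s}V_{i-1}+\sum_{n\ge2}\frac{F_{i,n}}sV_{i-n},\tag{7}$$

where the singularities at zero are removable. No spacing or headway of another vehicle appears.

For the known model (1), take $u_i=u_i^{\rm ff}+u_i^{\rm fb}$, with

$$U_i^{\rm ff}=\sum_n\frac{\tau_is+1}{\tau_{i-n}s+1}F_{i,n}U_{i-n}.$$

The state $\zeta_i=(\xi_i,\dot\xi_i,\ddot\xi_i)^{\rm T}$ is available from (7) and the filtered speeds and accelerations. Up to decaying filter transients, it satisfies

$$\dot\zeta_i=\mathsf A_i\zeta_i+\mathsf B_iu_i^{\rm fb}(t-D),\qquad 
\mathsf A_i=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\tau_i\end{bmatrix},\quad 
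\mathsf B_i=\begin{bmatrix}0\\0\\-1/\tau_i\end{bmatrix}.$$

Choose $K_i$ so that $\mathsf A_i+\mathsf B_iK_i^{\rm T}$ is Hurwitz. The standard predictor [2]

$$u_i^{\rm fb}(t)=K_i^{\rm T}\Big(e^{\mathsf A_iD}\zeta_i(t)+\int_{t-D}^te^{\mathsf A_i(t-\sigma)}\mathsf B_iu_i^{\rm fb}(\sigma)\,d\sigma\Big)\tag{8}$$

drives $\zeta_i$ to zero exponentially for every $D$. Thus $T_i=1$ and $H_0=0$.

## III. String Stability Analysis

### A. Main Results

We call a family *string stable* if there is a constant $M$ such that the speed deviations satisfy

$$\|\tilde v_i\|_2\le M\max_{1\le l\le m}\|\tilde v_l\|_2\qquad(i>m)\tag{9}$$

for all headway sequences and all $\tilde v_1,\dots,\tilde v_m\in\mathcal L_2$, with zero initial deviations. The criterion $\sum_n\|G_{i,n}\|_\infty\le1$ of [14] is stronger, and gives $M=1$. The *tracking gain* of a family is

$$\gamma=\sup\|E_i/A_0\|_\infty,$$

where the supremum is over all $i$ and all headway sequences.

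We begin with the obstruction.

*Proposition 1:* Let $0<\theta\le D$. If a law of a blind family satisfies

$$\sum_n|G_n(j\omega;h_i)|\le1\quad\text{for all }\omega,\tag{10}$$

then $h_i\ge\theta$, whatever the value of $m$. Condition (10) follows from the criterion of [14]. It is also necessary if the law must remain string stable in every mixture with followers of the form $X_l=e^{-sh_l}X_{l-1}$, with arbitrary $h_l\ge\theta$.

The obstruction disappears under (9) when all vehicles use (6).

*Theorem 1:* Suppose the tracking loops satisfy the assumptions of Section II-A, including (4). Let $(H_0+\theta)/m<h<\bar h$ and $\eta>0$. There are $\beta,\varepsilon,\mu$ such that, for every headway sequence in $[h,\bar h]$, design (6) gives individual vehicle stability, regulation, and (9) with $M=4m$. Moreover,

$$\|V_i/V_0\|_\infty\le1+\eta\qquad\text{for all }i.$$

For known models, an explicit tuning controls the spacing errors.

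*Theorem 2:* Consider (1) under (6)–(8), with any $D\ge0$ and $\theta/m<h\le\theta$. Choose

$$\beta=\frac1\theta,\qquad \varepsilon=\mu=\frac{h-\theta/m}{6(2+\sqrt m)\,\theta^2}.\tag{11}$$

Then individual vehicle stability, regulation, and (9) with $M=4m$ hold, and

$$\gamma\le\frac{C}{h-\theta/m},$$

where $C$ depends only on $m,\theta,\bar h$.

For the converse, let $\lambda_1(s),\dots,\lambda_m(s)$ be the roots of

$$\lambda^m-\sum_nG_n(s;h)\lambda^{m-n}.\tag{12}$$

These are the propagation modes of the platoon in which every vehicle selects $h$.

*Theorem 3:* Let $0<\theta\le D$. Every string stable blind family satisfies

$$\frac1h+\frac1{2\pi}\int_{-\infty}^{\infty}\Big(\frac{\sin(\omega\theta/2)}{\omega\theta/2}\Big)^2\sum_{k=1}^m\frac{1-|\lambda_k(j\omega)|^2}{|1-\lambda_k(j\omega)|^2}\,d\omega\le\frac m\theta,\tag{13}$$

where a term with $\lambda_k=1$ counts as zero. Consequently $h>\theta/m$. Furthermore, there are $c,\delta_0>0$, depending only on $m,\theta,\bar h$, such that

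$$\gamma\ge\frac c{h-\theta/m}\qquad\text{whenever }h-\theta/m\le\delta_0.$$

*Proof:* Theorems 1 and 2 are proved in Appendix A. Proposition 1 and Theorem 3 are proved in Appendix B.

Theorems 2 and 3 together give the following.

*Corollary 1:* For the known model (1), with $m\ge2$ and $0<\theta\le D$, a string stable blind family exists if and only if $h>\theta/m$. For fixed $m,\theta,\bar h$, the infimum of its tracking gain is $\Theta\big(1/(h-\theta/m)\big)$ as $h\downarrow\theta/m$.

For $h>\theta$, existence follows by restricting the family built for $[\theta,\bar h]$.

*Remark 1:* The divergence is caused by nondisclosure. Suppose headways and spacings are shared, and $h_i\ge\theta/m$. In the spirit of delay-based spacing [3], take

$$X_i=\Lambda e^{-s(h_1+\dots+h_i)}X_0\quad(i\le m),\qquad X_i=e^{-s(h_i+\dots+h_{i-m+1})}X_{i-m}\quad(i>m).$$

These laws are admissible and string stable. They are realized by (8), with the virtual spacing computed from the received spacings. The first formula then holds for every $i\ge1$. Using $|\Lambda|\le7$, $|1-\Lambda|\le2\theta^2\omega^2$, and $|e^{jx}-1-jx|\le x^2/2$, we obtain $\gamma\le2\theta^2+\frac72\bar h^2$, even at $h=\theta/m$.

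*Remark 2:* Let $D=0$ and let the lags be unknown numbers in $(0,\tau_0]$. By [5, Theorem 1(b)], for $k_a\in(0,1)$ and $H_0>2\tau_0/(1+k_a)$ there are $k_p,k_v>0$ such that

$$T_i=\frac{k_as^2+k_vs+k_p}{\tau_is^3+s^2+(k_v+k_pH_0)s+k_p}$$

has $\|T_i\|_\infty\le1$ for all these lags. The denominator is Hurwitz, and the expansion at zero is uniform in $\tau_i$, so (4) holds. Theorem 1 therefore allows every $h>(\tau_0+\theta)/m$.

For $\theta\le\tau_0$, the headways certified in [7, Theorem 3.2] exceed $2(\tau_0+\theta)/(m+1)$. That result uses distances to all $m$ predecessors, and meets the stronger sum-of-norms criterion.

### B. Choice of Control Parameters

Well below $\varepsilon$, the virtual predecessor follows the nearest vehicle, as (3) demands. Well above $\varepsilon$, it follows the $m$-th predecessor, which carries information fastest. The term $Z$ uses the spare headway $\delta$ to supply damping. The frequency $\mu$ sets how quickly a vehicle opens its additional private gap.

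In Theorem 1, one chooses $\beta$, then $\varepsilon$, then $\mu$ sufficiently small. The constant in (11) is not optimized. Some slowing is unavoidable, however. By (13), the modes that start from zero at $\omega=0$ can remain small only over a band of width $O(h-\theta/m)$.

## IV. A Worked Example

For $m=2$ and known models, the closed loop is

$$\Big(1-\frac\phi2+Z_i\Big)X_i=(1-\phi)\Lambda e^{-s\theta/2}X_{i-1}+\frac\phi2e^{-s\theta}X_{i-2}.$$

Take $D=0.7$ s and $\theta=0.2$ s, values that occur in [14]. By Proposition 1, no blind law satisfying the criterion of [14] can have a headway below $0.2$ s.

For $h=0.15$ s, tuning (11) gives $\beta=5\ {\rm s}^{-1}$ and $\varepsilon=\mu\approx0.061\ {\rm s}^{-1}$. Theorem 2 guarantees string stability for every choice of headways in $[0.15\ {\rm s},\bar h]$. The exact limit is $0.1$ s. These figures come from the formulas, and no simulation is reported.

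## V. Conclusions and Future Work

For linear laws, known models, and $\theta\le D$, withholding the predecessors' spacings and headways leaves the infimal headway at $\theta/m$ under uniform string stability. It makes the least tracking gain diverge, at exact order $1/(h-\theta/m)$.

We have not matched the dependence of the constants on $m$. The lower bounds also do not cover index-dependent laws, or nonlinear laws that estimate the other vehicles' headways.

## Appendix A

Fix $s=j\omega$ with $\omega>0$. Other real frequencies follow by symmetry and continuity. Write $\langle\cdot\rangle$ for the mean over $|w|=1$. A polynomial $q=\sum q_nw^n$ acts on sequences by $(qy)_i=\sum q_ny_{i-n}$. Define

$$b(w)=\sum_{k=0}^{m-1}b_kw^k,\qquad p(w)=(1-w)b(w)=b_0-\sum_{n=1}^mW_nw^n.$$

Then $p(1)=0$ and $p'(1)=-1$.

Since $|\psi|^2=1-|\phi|^2$, the quantity $|\psi|^2\sum_{n<m}(1-n/m)|\phi|^{n-1}$ is at most $2$. It is also at most $m|\psi|^2/2$, and hence at most the geometric mean $\sqrt m|\psi|$ of these two bounds. Thus (5) gives

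$$\sum_{n<m}|W_n|\le\min\{4,(2+\sqrt m)|\psi|\}.\tag{A.1}$$

In particular, the moduli of the coefficients of $p$ sum to less than $6$.

### 1. Positivity of the coupling

We have $b(w)=1-(1-w)\sum_{k\ge1}c_kw^{k-1}$. On the unit circle, $\operatorname{Re}(1-w)=|1-w|^2/2$ and $-(1-w)^2/w=|1-w|^2$. Therefore

$$\operatorname{Re}p(w)=|1-w|^2\kappa(w),\qquad \kappa(w)=\frac12+\operatorname{Re}\sum_{k=1}^{m-1}\Big(1-\frac km\Big)(\phi w)^k.$$

The function $\kappa(w)$ is the Poisson integral, at the point $\phi w$, of the Fejér kernel

$$f(z)=\frac{|1+z+\dots+z^{m-1}|^2}{2m}.$$

Here $\langle f\rangle=1/2$ and $\langle\log f\rangle=-\log(2m)$. The Poisson kernel is at least $(1-|\phi|)/2\ge|\psi|^2/4$. This bound and Jensen's inequality give

$$\kappa\ge\frac{|\psi|^2}8,\qquad \exp\langle\log\kappa\rangle\ge\frac1{2m}.\tag{A.2}$$

*Lemma 1:* Suppose $y_1,y_2,\dots$ satisfy

$$(py)_i+z_iy_i=\sum_{n=1}^mr_{i,n}y_{i-n}\qquad(i>m),\tag{A.3}$$

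where $|r_{i,n}|\le r_n$ and $\rho:=\sum_nr_n\le\min\{1,\operatorname{Re}z_i\}$ for all $i$. Set $y_i=0$ for $i\le0$ and $y^N(w)=\sum_{i=1}^Ny_iw^i$. For $N>m$,

$$\big\langle\kappa|(1-w)y^N|^2\big\rangle+\sum_{i=m+1}^N(\operatorname{Re}z_i-\rho)|y_i|^2\le J,\tag{A.4}$$

where

$$J=\sum_{i=1}^m\big[\operatorname{Re}\bar y_i(py)_i+\rho|y_i|^2\big]\le8\sum_{i=1}^m|y_i|^2.$$

Consequently,

$$|y_N|^2\le16m\sum_{i=1}^m|y_i|^2.\tag{A.5}$$

*Proof:* By Parseval's identity, the first term of (A.4) equals $\operatorname{Re}\sum_{i=1}^N\bar y_i(py)_i$. Substitute (A.3) for $i>m$. By Cauchy–Schwarz, the terms containing $r_{i,n}$ total at most $\rho\sum_{i=1}^N|y_i|^2$. This proves (A.4). The bound on $J$ follows from the coefficient bound for $p$.

The polynomial $(1-w)y^N$ has coefficient $-y_N$ at its top degree $N+1$. By Jensen's formula, the geometric mean of its modulus is at least $|y_N|$. The arithmetic–geometric mean inequality and (A.2) now bound the first term of (A.4) below by $|y_N|^2/(2m)$. ∎

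We also need a standard estimate of Datko type.

*Lemma 2:* Suppose a matrix $B$ satisfies $\|B^k\|\le C$ for all $k\ge0$ and $\sum_{k\ge0}\|B^kx\|^2\le R\|x\|^2$ for all $x$. Then $\sum_k\|B^k\|\le C'R$, where $C'$ depends only on $C$.

*Proof:* We have $k\|B^kx\|^2\le C^2\sum_{l<k}\|B^lx\|^2\le C^2R\|x\|^2$. Hence $\|B^{k_0}\|\le1/2$ for $k_0=\lceil4C^2R\rceil$. The sum is therefore at most $2Ck_0$, and $R\ge1$. ∎

### 2. Proof of Theorem 1

The closed loop has $G_{i,n}=T_iF_{i,n}$ and is a cascade of stable systems. By construction,

$$T_iP_ne^{snH/m}=1+O(s^2).$$

Also $\sum W_n=b_0$, $\sum nW_n=1$, and $Z_i=(h_i-H/m)s+O(s^2)$. These identities give (3). At a constant speed $v$, formula (7) becomes $\xi_i=s_i-(h_i-H_0)v$. The tracking loop drives $\xi_i$ to $H_0v$, so regulation follows by induction on $i$.

Put $Y_i=e^{siH/m}X_i$. This sequence satisfies (A.3) with

$$z_i=Z_i,\qquad r_{i,n}=W_n\big(T_iP_ne^{snH/m}-1\big).\tag{A.6}$$

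By (4) and (A.1), we can take $\rho\le C\omega^2$. Throughout this proof, constants are independent of $\beta,\varepsilon,\mu$, the index, and the headway sequence.

For $\omega\le\beta$,

$$\operatorname{Re}Z_i\ge\operatorname{Re}Z\ge\frac{\delta\omega^2}{2\beta}.$$

Hence, for small $\beta$, Lemma 1 applies on this band, starting from any $m$ consecutive indices.

For the response to the leader, set $X_0=1$. The initial values $Y_{1-m},\dots,Y_0$ have modulus one and equal $1+O(\omega)$. In particular, $|Y_i|\le4m$ for $\omega\le\beta$. We treat three frequency ranges.

*The range $\sqrt\mu\le\omega\le\beta$.* Let $\hat Y$ solve $(p+Z)\hat Y=0$ with the same initial values. Since $p(1)=0$, $p'(1)=-1$, and $Z=O(\omega)$, Rouché's theorem gives a root $w_1=1+O(\omega)$ of $p+Z$.

The sequence $w_1^{-i}$ solves this recursion, so (A.5) forces $|w_1|\ge1$. Applying (A.5) to $\hat Y_i-w_1^{-i}$ gives $|\hat Y_i|\le1+O(\beta)$.

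By (A.4) and (A.5), the companion matrix of $p+Z$ satisfies Lemma 2 with $R=C/\operatorname{Re}Z$. The difference $Y-\hat Y$ has zero initial values and is driven by terms of size $O(\rho+\mu)=O(\omega^2)$. Since $|b_0+Z|\ge1/m$,

$$|Y_i-\hat Y_i|\le\frac{C\omega^2}{\operatorname{Re}Z}=O(\beta).$$

Fix $\beta$ so small that $|Y_i|\le1+\eta$ on this range.

*The range $\omega\ge\beta$.* Here $|\psi|\le\varepsilon/\beta$, so (A.1) gives

$$\sum_n|G_{i,n}|\le\frac{1/m+C\varepsilon/\beta}{1/m+\delta\beta/2}.$$

Fix $\varepsilon$ so that this is at most one. Then $|X_i|$ never exceeds the largest modulus among its $m$ predecessors.

*The range $\omega\le\sqrt\mu$.* Let $\mu\to0$ with $\beta,\varepsilon$ fixed. Uniformly on this range, $\phi\to0$, $\kappa\to1/2$, $p\to1-w$, and $\rho\to0$. The initial values tend to one, so $J\to1$.

The first and last coefficients of $(1-w)y^N$ have moduli $1$ and $|Y_N|$. Thus (A.4) gives

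$$\big(\tfrac12-o(1)\big)\big(1+|Y_N|^2\big)\le1+o(1),$$

uniformly in $N$ and the headways. Fix $\mu\le\beta^2$ so small that $|Y_N|\le1+\eta$.

This proves the bound on $V_i/V_0$. For arbitrary initial values, (A.5) holds on $\omega\le\beta$ by Lemma 1, and on $\omega\ge\beta$ by the second range. Integrating it over frequency gives (9) with $M=4m$. ∎

### 3. Proof of Theorem 2

Scale time so that $\theta=1$. Constants now depend only on $m$ and $\bar h$. Individual stability and regulation were shown above for all positive corner frequencies.

In (A.6), $r_{i,m}=0$ and $r_{i,n}=-(1-e^{-s})^3W_n$ for $n<m$. Since $|\psi|\le\varepsilon/\omega$, (A.1) and (11) give

$$\rho\le(2+\sqrt m)\frac\varepsilon\omega\min\{\omega,2\}^3\le5(2+\sqrt m)\varepsilon\frac{\omega^2}{1+\omega^2}=\frac56\operatorname{Re}Z.$$

Also $\operatorname{Re}Z\le\delta<1$. Lemma 1 therefore applies at every frequency. It proves (9) with $M=4m$, and gives $|Y_i|\le4m$ when $X_0=1$.

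Let $d_i=Y_i-Y_{i-1}$. The initial differences are $O(\omega)$, and for $i\ge1$,

$$(bd)_i=g_i:=-Z_iY_i+\sum_nr_{i,n}Y_{i-n}.\tag{A.7}$$

As $\delta=O(\varepsilon)$, we have $g_i=O(\min\{\omega,\varepsilon\})$.

The partial sums of a solution of $bd=0$ solve $py=0$. Apply Lemma 1 to them with $z_i=\rho=0$, and use the first bound in (A.2). This shows that the companion matrix of $b$ satisfies Lemma 2 with $R=C/|\psi|^2$. Since $|b_0|\ge1/m$, (A.7) yields

$$|d_i|\le C\Big[\omega+\Big(1+\frac{\omega^2}{\varepsilon^2}\Big)\min\{\omega,\varepsilon\}\Big].\tag{A.8}$$

The spacing error $E_i=X_{i-1}-(1+h_is)X_i$ satisfies

$$e^{si/m}E_i=-e^{s/m}d_i-(h_i-1/m)sY_i+O(\omega^2).\tag{A.9}$$

For $\omega\ge\varepsilon$, every term on the right is $O(\omega^2/\varepsilon)$ by (A.8).

For $\omega\le\varepsilon$, (A.8) gives $d_i=O(\omega)$, while the coefficients of $b-1$ are $O(\omega/\varepsilon)$. Hence (A.7) gives

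$$d_i=g_i+O(\omega^2/\varepsilon)=-(h_i-1/m)sY_i+O(\omega^2/\varepsilon).$$

The first-order terms in (A.9) cancel, and again $E_i=O(\omega^2/\varepsilon)$. Since $|A_0|=\omega^2$, we conclude that $\gamma=O(1/\varepsilon)=O(1/\delta)$. ∎

## Appendix B

### 1. Proof of Proposition 1

Let $G=\sum_nG_n$. By (10), admissibility, and the maximum principle, $|G(x)|\le e^{-\theta x}$ for $x>0$. By (3), $G(x)=1-h_ix+O(x^2)$. Hence $h_i\ge\theta$.

For the last assertion, fix $\omega>0$ and place $m-1$ pure-delay followers between consecutive vehicles that use the law. Their delays can be chosen to align the phases of all terms in (2). The amplitude is then multiplied by $\sum_n|G_n(j\omega)|$ over each period. String stability forces this factor to be at most one. ∎

### 2. Proof of Theorem 3

Scale time so that $\theta=1$, and put $\mathcal K(\omega)=\big(\sin(\omega/2)/(\omega/2)\big)^2$.

*The integral inequality.* By (9), every solution of (2) with all headways equal to $h$ is bounded in $i$ at each real frequency. Thus $|\lambda_k(j\omega)|\le1$.

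For $l\ge1$, the power sum $\pi_l=\sum_k\lambda_k^l$ is a polynomial in the $G_n$ without constant term. Hence $e^s\pi_l(s)$ is bounded and analytic in the right half-plane. At $s=j\omega$,

$$\mathcal K(\omega)\pi_l(s)=\Big(\frac{1-e^{-s}}s\Big)^2e^s\pi_l(s).$$

The right side is analytic and $O(|s|^{-2})$ in that half-plane. Cauchy's theorem gives $\int\mathcal K\pi_l\,d\omega=0$.

Let $\mathcal P(z)=(1-|z|^2)/|1-z|^2$. For $0<r<1$,

$$\sum_k\mathcal P(r\lambda_k)=m+2\operatorname{Re}\sum_{l\ge1}r^l\pi_l,$$

with uniform convergence on the imaginary axis. Since $\int\mathcal K\,d\omega=2\pi$,

$$\int\mathcal K\sum_k\mathcal P(r\lambda_k)\,d\omega=2\pi m.\tag{B.1}$$

By (3), polynomial (12) equals $\lambda^{m-1}(\lambda-1)$ at $s=0$. Its simple root continues analytically as $\lambda_1(s)=1-hs+O(s^2)$.

Split (B.1) at $|\omega|=\sqrt{1-r}$. In the inner part, keep only $\lambda_1$ and substitute $\omega=(1-r)x$. For fixed $x$, as $r\uparrow1$,

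$$(1-r)\,\mathcal P(r\lambda_1)\longrightarrow\frac2{1+h^2x^2}.$$

The limit has integral $2\pi/h$. All terms are nonnegative, so Fatou's lemma, applied to the inner and outer parts, proves (13).

Near $\omega=0$, the other $m-1$ roots are close to zero. The integral in (13) is therefore positive, and $h>1/m$.

*The tracking bound.* We may assume $\gamma<\infty$. Put $\delta=h-1/m$ and $\Delta=\bar h-h$. Taking $\delta_0\le(\bar h-1/m)/2$ keeps $\Delta$ bounded away from zero. Constants below depend only on $m$ and $\bar h$.

Compare two platoons, both with $X_0=1$. In the first, every headway is $h$. In the second, vehicle $m+1$ selects $\bar h$ and the others keep $h$. The first $m$ followers move identically in both. Let $\chi_k$ be the response of vehicle $m+1+k$ in the first platoon minus its response in the second.

Fix $\omega>0$ with $\nu:=(1+\gamma)\omega\le1$. In either platoon,

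$$X_i=\frac{X_{i-1}-E_i}{1+h_is},\qquad |E_i|\le\gamma\omega^2\le\nu\omega.$$

It follows that $X_m=1+O(\nu)$ and

$$\chi_0=\frac{\Delta sX_m}{(1+hs)(1+\bar hs)}+O(\nu\omega)=\Delta s\,(1+O(\nu)).$$

For $1\le k\le m$, we have $(1+hs)\chi_k=\chi_{k-1}+O(\nu\omega)$. Hence also

$$\chi_k=\Delta s\,(1+O(\nu)).\tag{B.2}$$

Because the family is blind, the vehicles behind vehicle $m+1$ use the same law in both platoons. Thus

$$\chi_k=\sum_{n=1}^kG_n(j\omega;h)\,\chi_{k-n},\qquad 1\le k\le m.$$

For small $\nu$, solving this triangular system with (B.2) gives $G_1=1+O(\nu)$ and $G_n=O(\nu)$ for $n\ge2$.

By Rouché's theorem, there is $c_1\in(0,1]$ such that (12) has $m-1$ roots of modulus less than $1/2$ whenever

$$|\omega|\le\Omega:=\frac{c_1}{1+\gamma}.$$

Each of these roots has $\mathcal P(\lambda_k)\ge1/3$, and $\mathcal K\ge0.9$ on $[-1,1]$. Therefore (13) gives

$$\frac{0.3\,(m-1)}{\pi}\,\frac{c_1}{1+\gamma}\le m-\frac1h\le m^2\delta.$$

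Hence $1+\gamma\ge c_2/\delta$ for some $c_2>0$. Decreasing $\delta_0$ to at most $c_2/2$ gives $\gamma\ge c_2/(2\delta)$. ∎
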